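# The Value of Receiver Side Information for the Poisson-Repeat Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much capacity a Poisson-repeat channel (PRC) with parameter $\lambda$ gains when its receiver is told something about the repetition pattern. The gain cannot exceed the rate $r$ of the side information. For every fixed $\lambda$, we show that compressed block lengths attain a gain of $r-o(r)$ as $r\to0$. We then consider the genie-aided upper bound that reveals the output length of every block of $L$ input bits. For fixed $\lambda$, it exceeds the capacity by at least order $(\log\log L)/L$. For $\lambda\to0$ and $\lambda^{-1}\ll L\ll\lambda^{-2}$, the excess is $(1+o(1))\log(\lambda L)/(2L)$, which is the full entropy rate of the side information. The results extend to the binary deletion channel.

## I. Introduction

The PRC replaces each input bit with an independent Poisson number of copies. Mitzenmacher and Drinea [1] used it to lower bound the capacity of the binary deletion channel (BDC), and the normalized capacities of the two channels agree in the high-deletion limit [2].

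Kazemi and Duman [3] bound the PRC capacity $C_\lambda$ by revealing to the receiver the output length $V$ of each block of $L$ input bits. The capacity $C_V$ of this auxiliary channel satisfies
$$C_V-\frac{H(V)}{L}\le C_\lambda\le C_V. \tag{1}$$
The method is due to Fertonani and Duman [4], and it has been run with larger blocks for the BDC in [5], [6]. Recent computer-assisted work gives sharper numerical bounds for the BDC [7], but its finite-block comparison [7, Lemma A.11] is still of the form (1). We know of no earlier result that locates the capacity within this interval for large $L$. Doing so amounts to asking whether a bit of side information is worth a bit of capacity.

Rate-limited state information at the receiver goes back to Ahlswede and Han [8]. A bit of help is worth a full bit when the helper's observation is a function of the channel input and output [9], as for additive noise [10]. In general it can be worth less [11]. The PRC is not covered by these results, since many repetition patterns lead from a given input to a given output. Moreover, the capacity-achieving input is unknown, and it might contain markers that already tell the receiver where the blocks end.

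In this paper, we prove three results.

- For every fixed $\lambda$, the best side information of rate $r$ raises the capacity by $r-O(r/\log\log(1/r))$ as $r\to0$.
- For every fixed $\lambda$, we have $L(C_V-C_\lambda)\ge\frac12\log\log L-O(1)$. The upper bound in (1) therefore never converges at rate $O(1/L)$.
- If $\lambda L\to\infty$ and $\lambda^2L\to0$, then $L(C_V-C_\lambda)/H(V)\to1$. In this range the capacity lies asymptotically at the lower end of (1), although that bound was vacuous at the block lengths computed in [3].

Section II gives the model and two comparison lemmas, and Section III studies a capacity-achieving input. Sections IV and V treat fixed and small $\lambda$, respectively. Section VI covers the BDC, and Section VII concludes.

## II. Poisson-Repeat Channel with Side Information

### A. Model

The repetition pattern $R=(R_i)$ is i.i.d. Poisson with mean $\lambda$ and independent of the input. We write $Y(x)$ for the output of a word $x$, and $|y|$ for the length of $y$. The *duration* of an $n$-bit input is $\lambda n$. Logarithms are natural, and $K$ denotes a constant that may change from line to line.

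Let $f_\lambda(L)=\max I(X_1^L;Y(X_1^L))$. Then $C_V=f_\lambda(L)/L$, and $C_\lambda=\lim_L f_\lambda(L)/L$ by Dobrushin's theorem [12]. The bounds (1) read
$$LC_\lambda\le f_\lambda(L)\le LC_\lambda+h(\lambda L), \tag{2}$$
where $h(t)=\frac12\log(1+t)+O(1)$ is the entropy of a Poisson variable with mean $t$. By [2, Lemma 2] and [1],
$$c^*:=\sup_{\lambda>0}C_\lambda/\lambda=\lim_{\lambda\to0}C_\lambda/\lambda\in(0,\log2]. \tag{3}$$
Thinning the output shows that $C_\lambda$ is nondecreasing. Hence $C_\lambda/\lambda$ is bounded away from zero on every interval $(0,\Lambda]$.

A *helper of rate $r$* observes $R_1^N$ and sends one of at most $e^{Nr}$ messages to the receiver. Let $C_\lambda(r)$ be the supremum of the rates achievable with such a helper. Fano's inequality gives $C_\lambda(r)\le C_\lambda+r$.

We use two elementary facts.

- **(F1)** A nonnegative integer variable with mean $x$ has entropy at most $1+\log(1+x)$.
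- **(F2)** If two laws of $(G,W)$ are within total variation $\epsilon$, and $G$ takes at most $M$ values, then their values of $H(G|W)$ differ by at most $\epsilon\log M+\log2$.

For (F2), split off a common part of mass $1-\epsilon$ from each law and condition on which part is used.

### B. Comparing Outputs

Let $d(y,y')$ be the least number of insertions and deletions that turn $y'$ into $y$.

**Lemma 1** (Cost of edits). *If $E|Y'|\le t$ and $Ed(Y,Y')\le\delta\le t+1$, then*
$$H(Y|Y')\le\delta\log\frac{22(t+1)}{\delta}.$$

*Proof:* Append an end marker to $Y'$. Describe $Y$ by the instructions *keep*, *delete*, *insert 0* and *insert 1*, stopping when the marker is kept. Give these instructions probabilities $1-3\eta,\eta,\eta,\eta$, where $\eta=\delta/(8(t+1))$. The descriptions are prefix-free, and one of them has $d(Y,Y')$ edits and at most $|Y'|+1$ keeps. Its expected code length is at most $\delta\log(1/\eta)+8\eta(t+1)$. ∎

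A *signal* of duration $t$ is a step function $x:[0,t]\to\{0,1\}$. Its output $Y(x)$ lists its values at the points of a unit-rate Poisson process. A PRC input is thus a signal *on the grid $\lambda$*, meaning that it is constant on consecutive cells of length $\lambda$. Let $\rho(x,x')$ be the minimum of $Ed(Y(x),Y(x'))$ over all couplings. This Wasserstein distance satisfies the triangle inequality.

**Lemma 2** (Rounding). *If $t/\sigma$ is a positive integer, every signal $x$ of duration $t$ has a rounding $\hat x$ of the same duration on the grid $\sigma$, with $\rho(x,\hat x)\le2\sigma(t+1)$.*

*Proof:* Let $z(s)$ be the time that $x$ spends at 0 during $[0,s]$. Define $\hat x$ through its corresponding function, by $\hat z(i\sigma)=\sigma\lfloor z(i\sigma)/\sigma\rfloor$. The difference $z-\hat z$ is monotone on each cell, so $|z-\hat z|\le\sigma$ everywhere.

Generate both outputs from the same two independent unit-rate Poisson processes. For $x$, a point $\alpha$ of the first produces a 0 when $z(s)$ reaches $\alpha$. A point $\beta$ of the second produces a 1 when $s-z(s)$ reaches $\beta$. Almost surely, this 0 precedes this 1 exactly when $\alpha<z(\alpha+\beta)$. The same holds for $\hat x$ with $\hat z$.

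On average, at most $2\sigma$ points appear in only one output, and at most $\int_0^t|z-\hat z|\le\sigma t$ pairs appear in opposite orders. Each such point costs one edit. Each such pair costs one adjacent transposition, which is two edits. ∎

## III. Entropies of a Capacity-Achieving Input

We use the standard reduction to stationary inputs [12], [13]. Shift an optimal input of length $N$ by a uniform offset, and let $X$ be a subsequential weak limit as $N\to\infty$. Then $X$ is stationary. Define
$$a_n=H(Y(X_1^n)),\qquad b_n=H(Y(X_1^n)|X),\qquad I_n=a_n-b_n .$$
Revealing block boundaries bounds $f_\lambda(N)$ by the sum of the informations of its $n$-bit blocks, plus $2n\log 2$. Averaging over the $n$ alignments, and using concavity and continuity in the input law, gives
$$nC_\lambda\le I_n\le nC_\lambda+h(\lambda n). \tag{4}$$

Both $a_n$ and $b_n$ are subadditive. Their rates $a=\lim a_n/n$ and $b=\lim b_n/n$ satisfy $a-b=C_\lambda$. We write $\gamma_n=a_n-na\ge0$.

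The next lemma shows that a block boundary is nearly determined by the input and output together. Its proof compares two samples from the posterior, a standard device for planted models. For uniform inputs to the BDC, the corresponding planted model is studied in [14].

**Lemma 3** (Locating a boundary). *For $\lambda\le\Lambda$ and all $n$, we have $b_n\le nb+K$, where $K$ depends only on $\Lambda$. Consequently,*
$$I_n\ge nC_\lambda+\gamma_n-K,\qquad \gamma_n\le h(\lambda n)+K. \tag{5}$$

*Proof:* Let $Y=Y(X_{-n+1}^n)$, and let $V$ be the output length of the first half. Then $2b_n-b_{2n}=H(V|X,Y)$. Since
$$b_n-nb=\sum_{j\ge0}2^{-j-1}\left(2b_{2^jn}-b_{2^{j+1}n}\right),$$
it suffices to bound $H(V|X,Y)$ uniformly in $n$.

Given $(X,Y)$, draw a second pattern $R'$ from the posterior, independently of $R$. Then $(X,R')$ has the law of $(X,R)$ and produces the same output. Let $V'$ be its boundary. The difference $D=V-V'$ is symmetric, and $H(V|X,Y)\le H(D)$. We will show that, for all $k\ge k_0(\Lambda)$,
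$$P(k\le D<2k)\le Kk^{-0.3}. \tag{6}$$
Summing over dyadic $k$ then gives $H(D)\le2E\log(1+|D|)+K\le K$.

Put $m=\lceil k^{0.1}\rceil$. If $\lambda n<2km$, then (6) follows from $ED^2\le4\lambda n$. So assume that $\lambda n\ge2km$.

*Step 1: a large $D$ forces an almost periodic input.* Choose a multiple $w$ of $\lambda$ in $[k^{0.8},2k^{0.8}]$. Let $p$ range over the multiples of $w$ in $[k/2,2k]$, of which there are at most $2k^{0.2}$. Measure input positions by duration from the midpoint. For each $p$ and $0\le j<m$, let $u_j$ be the input on $(jp,(j+1)p]$.

By Kantorovich duality, for $j\le m-2$ there is a function $\phi_{p,j}$, determined by $X$ and 1-Lipschitz for $d$, such that
$$E[\phi_{p,j}(Y(u_j))|X]-E[\phi_{p,j}(Y(u_{j+1}))|X]\ge\rho(u_j,u_{j+1})-w.$$
Let $S(s)$ count the output bits produced by $(0,s]$. Call a pattern *regular* if both of the following hold:

1. $|S(s)-s|\le w$ for every multiple $s\le2km$ of $w$.
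2. For all $p$ and $j$, the values of $\phi_{p,j}$ on the outputs of $u_j$ and $u_{j+1}$ are within $w$ of their conditional means.

Changing $R_i$ by $\ell$ changes the output by $|\ell|$ edits. The Efron–Stein inequality therefore bounds each conditional variance in the second condition by $p\le2k$. By the inequalities of Kolmogorov and Chebyshev, each of $R$ and $R'$ is irregular with probability at most
$$2km/w^2+8k^{1.2}m/w^2\le Kk^{-0.3}.$$

Suppose both are regular and $k\le D<2k$. Take $p=w\lfloor D/w\rfloor$. The output of $u_j$ under $R$ and the output of $u_{j+1}$ under $R'$ are segments of the same word $Y$. Their corresponding endpoints differ by at most $|D-p|+2w\le3w$, so they are within $6w$ edits. Hence the event
$$\mathcal E_p=\{\rho(u_j,u_{j+1})\le9w\text{ for all }j\le m-2\}$$
occurs. This event depends only on $U=u_0\cdots u_{m-1}$.

*Step 2: almost periodic inputs carry little information.* Let $\hat u$ be the rounding of $u_0$ to the grid $p/\lceil k^{1.05}\rceil$. On $\mathcal E_p$, Lemma 2 gives $\rho(u_j,\hat u)\le Kk^{0.95}$ for every $j$. Given $U$, couple $Y(u_j)$ optimally with $Y(\hat u)$. The latter is independent of $u_j$ given $\hat u$, so Lemma 1 gives
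$$I(u_j;Y(u_j)\,|\,\hat u,\mathcal E_p)\le H(Y(u_j)\,|\,Y(\hat u),\mathcal E_p)\le Kk^{0.95}\log k.$$
Put $c=C_\lambda/\lambda$, and note that $mp\ge k^{1.1}/2$. Revealing $\hat u$ and the boundaries between the pieces gives
$$I(U;Y(U)|\mathcal E_p)\le\lceil k^{1.05}\rceil+Kmk^{0.95}\log k\le cmp/2.$$
Conditioned on the complement of $\mathcal E_p$, the information is at most $cmp+h(mp)$ by (2). Therefore (4) yields
$$cmp\le I(U;Y(U))\le\log2+cmp+h(mp)-P(\mathcal E_p)\,cmp/2.$$
Thus $P(\mathcal E_p)\le Kk^{-1.1}\log k$. Summing over $p$ and adding the probability of irregularity proves (6). Finally, (5) follows from $I_n=nC_\lambda+\gamma_n-(b_n-nb)$ and (4). ∎

**Lemma 4** (Unknown input length). *Let $T\ge0$ be a bounded random multiple of a positive integer $m$, independent of $(X,R)$. With $W=Y(X_1^T)$ and $\kappa=\log(1+2/(\lambda m))$,*
$$H(W)\ge aET+H(T)-\kappa,\qquad H(T|W)\le E\gamma_T+\kappa. \tag{7}$$

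*Proof:* First let $\tau$ be any bounded random multiple of $m$, independent of $R$. On average, at most $1+2\sum_{j\ge1}e^{-\lambda mj}\le e^\kappa$ multiples of $m$ have the same partial sum of $R$ as $\tau$. By Jensen's inequality,
$$H(\tau\,|\,R,\ R_1+\cdots+R_\tau)\le\kappa. \tag{8}$$

Cut $X$ into $Q$ consecutive blocks whose lengths $T_i$ are independent copies of $T$. Let $\tau$ be their total length, $V^Q$ their output lengths, and $Y$ their concatenated output. Each block output has the law of $W$, so
$$QH(W)\ge H(Y,V^Q)\ge H(Y|\tau)+H(V^Q|X,R,\tau).$$
The first term on the right is at least $aQET$. Applying (8) at each cut, the second is at least
$$H(T^Q|\tau)-Q\kappa=QH(T)-O(\log Q)-Q\kappa.$$
Dividing by $Q$ and letting $Q\to\infty$ proves the first inequality. The second follows because $H(T,W)=H(T)+Ea_T$. ∎

## IV. Value of Side Information for Fixed $\lambda$

In this section, constants may depend on $\lambda$ and $L$ is large.

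### A. Gap of the Genie-Aided Upper Bound

Let $M=\lfloor(\log L)/(2\lambda)\rfloor$. Let $J$ be uniform on $\{0,\ldots,L\}$ and $G$ uniform on $\{1,\ldots,M\}$, independent of each other and of $(X,R)$. Consider the $L$-bit input
$$\tilde X=X_1^J\,X_{J+G+1}^{L+G},$$
which skips $G$ bits of $X$. Write $A$ and $B$ for the outputs of its two parts. The receiver cannot detect the skip, because the channel itself deletes many runs of $G$ consecutive bits.

**Lemma 5** (A hidden skip). *We have $H(A,B)\ge aL+\log L+\frac12\log\log L-K$.*

*Proof:* Let $Z$ be the output that the skipped bits would have produced, and let $W=AZB=Y(X_1^{L+G})$. By (8) with $m=1$,
$$H(A,Z,B|G)\ge H(W|G)+H(|A|\,|\,X,R,G)\ge Ea_{L+G}+\log L-K.$$
Subtracting $H(Z|G)=Ea_G$ gives
$$H(A,B|G)\ge aL+\log L+E\gamma_{L+G}-E\gamma_G-K. \tag{9}$$

Given $G=g$, the word $AB$ is the output of $X_1^{L+g}$ under a pattern whose entries $J+1,\ldots,J+g$ are set to zero. The likelihood ratio of this pattern with respect to the i.i.d. pattern is
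$$\frac1{L+1}\sum_{j=0}^Le^{\lambda g}\,\mathbf 1\{R_{j+1}=\cdots=R_{j+g}=0\}.$$
Each summand has variance at most $e^{\lambda g}\le\sqrt L$, and summands at distance $g$ or more are independent. The ratio therefore has variance at most $2M/\sqrt L$. It follows that $(G,AB)$ and $(G,W)$ are within total variation $KL^{-1/5}$.

By (F2) and Lemma 4 with $T=L+G$, we get $H(G|AB)\le E\gamma_{L+G}+K$. Hence
$$I(G;A,B)\ge\log M-E\gamma_{L+G}-K. \tag{10}$$
When (9) and (10) are added, the unknown term $E\gamma_{L+G}$ cancels. The lemma follows since $E\gamma_G\le\frac12\log M+K$ by (5). ∎

**Theorem 1.** *For every fixed $\lambda>0$ and all sufficiently large $L$,*
$$L(C_V-C_\lambda)\ge\tfrac12\log\log L-K.$$

*Proof:* By (F1), $H(AB)\ge H(A,B)-H(|A|)\ge H(A,B)-\log L-K$. By Lemma 3,
$$H(AB|\tilde X)=H(AB|X,J,G)\le Eb_J+Eb_{L-J}\le bL+K.$$
Now use $f_\lambda(L)\ge I(\tilde X;AB)$ and Lemma 5. ∎

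Lemma 5 has a second consequence. Put $\bar\gamma=E\gamma_J$. By stationarity,
$$H(A,B)\le H(J)+Ea_J+Ea_{L-J}=\log(L+1)+aL+2\bar\gamma,$$
and therefore
$$\bar\gamma\ge\tfrac14\log\log L-K. \tag{11}$$

### B. Compressed Side Information

By (5), a block of length $J$ with revealed boundaries carries on average at least $\bar\gamma-K$ nats more than $JC_\lambda$. We now show that describing its boundary costs at most $\bar\gamma+K$ nats.

**Lemma 6** (Cost of a boundary). *There are nonnegative functions $q_n$ on finite words such that $\sum_{v\ge0}q_n(y_1^v)\le1$ for every sequence $y$, and*
$$E[-\log q_J(A)]\le\bar\gamma+K.$$

*Proof:* Generate $Y(X_1^n)$ sequentially. After each prefix, first decide whether to stop, and otherwise draw the next bit. Make arbitrary choices after histories of probability zero. The law of the word then factors as $q_n(y)\nu_n(y)$, where $q_n$ collects the probabilities of stopping and continuing, and $\nu_n$ collects those of the bits. The function $q_n$ has the required summation property, and $\nu_n$ gives the prefix probabilities of a law on infinite sequences.

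Let $\nu$ give the prefix probabilities of $Y(X_1^\infty)$. Along this sequence, $\nu_n/\nu$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, its supremum exceeds $e^s$ with probability at most $e^{-s}$. Since $Y(X_1^n)$ is one of the prefixes, we obtain $E\log(\nu_J(A)/\nu(A))\le1$.

On words of each fixed length, $\nu$ is a probability distribution. Hence Lemma 4 and (F1) give
$$E[-\log\nu(A)]\ge H(A)-H(|A|)\ge aEJ-K.$$
Thus $E[-\log q_J(A)]=Ea_J+E\log\nu_J(A)\le\bar\gamma+K$. ∎

**Theorem 2.** *For every fixed $\lambda>0$ and all sufficiently small $r>0$,*
$$C_\lambda+r-\frac{Kr}{\log\log(1/r)}\le C_\lambda(r)\le C_\lambda+r.$$
*The lower bound is achieved by a helper that observes only block output lengths.*

*Proof:* We use hash-and-forward [9]. A *frame* consists of independent blocks distributed as $X_1^n$ for $n=0,\ldots,L$, so the mean block length is $L/2$. Draw codewords of length $N$ with i.i.d. frames. If the receiver knows all block boundaries, the channel is memoryless from frame to frame. By (5), it then supports every rate below
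$$C_\lambda+2(\bar\gamma-K)/L.$$

Give a parsing $(y^{(1)},y^{(2)},\ldots)$ of the received word the weight $\prod_iq_{n_i}(y^{(i)})$, where $n_i$ is the length of the $i$-th input block. The weights of all parsings sum to at most 1. By Lemma 6 and the law of large numbers, the true parsing has weight at least $e^{-Nr'}$ with probability tending to 1, where $r'=2(\bar\gamma+K+1)/L$. At most $e^{Nr'}$ parsings have such a weight.

The helper sends a random hash of the vector of block output lengths, at any rate above $r'$. With probability tending to 1, this singles out the true parsing. Some fixed code and hash do at least as well as the average. Enlarging $K\ge1$, we conclude that
$$C_\lambda(r_L)\ge C_\lambda+r_L\,\frac{\bar\gamma-K}{\bar\gamma+K},\qquad r_L=\frac{2(\bar\gamma+K)}L.$$

Given $r$, take $L=\lfloor1/r\rfloor$, so that $r\le r_L$. Use this scheme on a fraction $r/r_L$ of the input and an unassisted code on the rest. Marking the boundary between the two parts costs $O(\log N)$ nats. The gain is at least $r(1-2K/(\bar\gamma+K))$, and (11) completes the proof. ∎

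## V. The Genie-Aided Bound for Small $\lambda$

For small $\lambda$, the transmitter can compress its input in time instead of skipping bits. This hides a much larger change of length. Constants in this section are absolute, and $t$ is sufficiently large.

Let $F(t)$ be the supremum of the mutual information over finitely supported random signals of duration $t$. Round such a signal to the grid $\lambda\le1/2$. For $t=\lambda L$, Lemmas 1 and 2 give
$$f_\lambda(L)\ge F(t)-2\lambda(t+1)\log(11/\lambda). \tag{12}$$

To bound $F(t)$, use (3) to choose $\theta\le1$ such that $1/\theta$ is an integer and $2t(c^*-C_\theta/\theta)\le1$. From now on, $X$ and $\gamma_n$ refer to the parameter $\theta$. For an integer $s\ge1$, let $\Phi_s(\mu)$ be the mutual information when $X_1^{s/\theta}$ is sent through the PRC with parameter $\mu\theta$.

**Lemma 7** (Changing the repetition rate). *For integers $1\le s\le2t$ and $|\mu-1|\le1/(\sqrt t\log^3t)$,*
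$$\Phi_s(\mu)\ge\Phi_s(1)+c^*s(\mu-1)-K.$$

*Proof:* We first bound $\Phi_s''$ on the larger range $|\mu-1|\le\eta:=1/(\sqrt t\log^2t)$. For $s\ge2$, let
$$\Delta_s=\Phi_{\lfloor s/2\rfloor}+\Phi_{\lceil s/2\rceil}-\Phi_s.$$
The total output length is independent of $X$, and given this length the law of the pattern does not depend on $\mu$. Writing $\pi_x$ for the Poisson law with mean $x$, we therefore have
$$\Delta_s(\mu)=\sum_v\pi_{\mu s}(v)\,\delta_s(v),\qquad0\le\delta_s(v)\le v.$$
Here $\delta_s(v)$ is nonnegative because, also at total length $v$, revealing the boundary bounds the information by the sum over the two halves. By (4), $\Delta_s(1)\le K\log t$. Differentiating twice gives
$$\Delta_s''(\mu)=\mu^{-2}\sum_v\pi_{\mu s}(v)\left[(v-\mu s)^2-v\right]\delta_s(v).$$

For $|v-s|\le10\sqrt s\log t$, the bracket is at most $Ks\log^2t$ in absolute value, and
$$\pi_{\mu s}(v)/\pi_s(v)\le e^{(\mu-1)(v-s)}\le K.$$
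These terms contribute at most $Ks\log^2t\cdot\Delta_s(1)$. Since $\sum_v\pi_{\mu s}(v)e^{|v-s|/\sqrt s}\le K$, the remaining values of $v$ have probability at most $Kt^{-10}$. By Cauchy–Schwarz, they contribute at most $Ks^2t^{-5}$. Hence $|\Delta_s''|\le Ks\log^3t$. The same differentiation gives $|\Phi_1''|\le K$.

Halve repeatedly down to unit durations. There are $O(\log t)$ levels, each of total duration at most $s$, so $|\Phi_s''|\le Kt\log^4t$. Taylor's theorem now gives
$$\left|\Phi_s(\mu)-\Phi_s(1)-(\mu-1)\Phi_s'(1)\right|\le K\qquad(|\mu-1|\le\eta). \tag{13}$$

By (2) and (3), $\Phi_s(1\pm\eta)\le c^*s(1\pm\eta)+K\log t$. By (4) and the choice of $\theta$, $\Phi_s(1)\ge c^*s-1$. Using both signs in (13), we get $\eta|\Phi_s'(1)-c^*s|\le K\log t$. Substituting this in (13) for $|\mu-1|\le\eta/\log t$ proves the lemma. ∎

**Theorem 3.** *There is an absolute constant $K$ such that, whenever $\lambda\le1/2$ and $t=\lambda L\ge3$,*
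$$\tfrac12\log t-3\log\log t-K-K\lambda t\log\tfrac1\lambda\ \le\ L(C_V-C_\lambda)\ \le\ \tfrac12\log t+K.$$
*In particular, $L(C_V-C_\lambda)/H(V)\to1$ when $\lambda L\to\infty$ and $\lambda^2L\to0$.*

*Proof:* The upper bound is (2). For bounded $t$, the lower bound also follows from (2), so assume that $t$ is large.

Put $w=\lfloor\sqrt t/\log^3t\rfloor$, and let $\tau$ be uniform on the $w$ integers in $(t,t+w]$, independent of $X$. Compress the signal $X_1^{\tau/\theta}$ linearly in time, from duration $\tau$ to duration $t$. Let $Z$ be its output, and let $W$ be the output without compression.

Given $\tau$ and the output length, $Z$ and $W$ have the same law. Their lengths are Poisson with means $t$ and $\tau$. By Pinsker's inequality, $(\tau,Z)$ and $(\tau,W)$ are within total variation $w/\sqrt t\le\log^{-3}t$. Lemma 4 with $m=1/\theta$, together with (F2), gives
$$I(\tau;Z)\ge\log w-E\gamma_{\tau/\theta}-K.$$
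By Lemma 7, (5) and the choice of $\theta$,
$$I(X;Z|\tau)=E\Phi_\tau(t/\tau)\ge E[\Phi_\tau(1)+c^*(t-\tau)]-K\ge c^*t+E\gamma_{\tau/\theta}-K.$$
The output $Z$ depends on $(\tau,X)$ only through the transmitted signal. Adding the last two bounds therefore yields
$$F(t)\ge c^*t+\tfrac12\log t-3\log\log t-K.$$
The lower bound follows from (12) and $c^*t\ge LC_\lambda$.

For the last assertion, note that $\lambda t\log(1/\lambda)=\lambda t\log t+\lambda t\log(1/(\lambda t))$. This is $o(\log t)$ when $t\to\infty$ and $\lambda t\to0$. ∎

Kazemi and Duman [3] propose improving the lower bound in (1) by retaining the mutual information rate between the output and the block lengths. The improved expression is still a lower bound on $C_\lambda$. When $\lambda^{-1}\ll L\ll\lambda^{-2}$, Theorem 3 therefore shows that this correction is $o(H(V)/L)$.

## VI. Extension to the Deletion Channel

Consider the BDC in which each bit survives with probability $\lambda\in(0,1)$. Its capacity is positive [1], and (2) holds with the binomial entropy in place of $h$ [4].

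For fixed $\lambda$, Sections III and IV otherwise use only that the repetitions have mean $\lambda$, have variance at most $\lambda$, and satisfy $0<P(R_i=0)\le e^{-\lambda}$. Two changes are needed:

- In Lemma 3, take $\hat u=u_0$, which has entropy $O(k)$.
- In Section IV-A, take $M=\lfloor\log L/(-2\log(1-\lambda))\rfloor$, and replace $e^{\lambda g}$ by $(1-\lambda)^{-g}$.

Thus Theorems 1 and 2 hold for the BDC at every fixed deletion probability in $(0,1)$.

Bernoulli and Poisson variables with mean $\lambda$ can be coupled with expected absolute difference $2(e^{-\lambda}-1+\lambda)\le\lambda^2$. By Lemma 1, the two block capacities differ by at most $\lambda(t+1)\log(22/\lambda)$, where $t=\lambda L$. Letting $L\to\infty$, the two capacities differ by at most $\lambda^2\log(22/\lambda)$. Both differences are absorbed by the error term in Theorem 3, which therefore also holds for the BDC.

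## VII. Conclusion

For every fixed PRC, a bit of suitably compressed side information is worth a bit of capacity in the limit of small helper rates. The uncompressed block lengths of the genie-aided bound are asymptotically worth their full entropy when $\lambda^{-1}\ll L\ll\lambda^{-2}$.

For fixed $\lambda$, we have shown that $L(C_V-C_\lambda)$ diverges, but we have not determined its order. It lies between $\frac12\log\log L-O(1)$ and $\frac12\log L+O(1)$. We also do not claim that the error term in Theorem 2 is sharp.
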